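\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\U{{\mathcal U}}
\DeclareMathOperator{\sgn}{sgn}

\title{Liquidity risk profiles and tensorization up to a constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which law invariant convex risk measures satisfy $\rho(\sum_i X_i)\le\sum_i\rho(CX_i)$ for independent centered losses, with $C$ independent of the number of terms. A shortfall risk measure does so if and only if its liquidity risk profiles agree, up to a constant rescaling, with those of an acceptance consistent risk measure. Leaving aside the mean and the essential supremum, this is equivalent to two explicit conditions on the loss function, one at the origin and one at infinity. For loss functions bounded below, the conditions force growth between $\exp(a\log^2x)$ and $\exp(bx)$, and both extremes occur. For such loss functions we also find the order of the best constant for $n$ terms, assuming only the condition at the origin. A parallel characterization holds for optimized certainty equivalents under a balance condition at the origin. On the dual side, when $f$ is superlinear and quadratic near $1$, transport inequalities for the $f$-divergence tensorize up to a constant exactly when $f(t)/(t\log t)$ is increasing up to a constant factor.
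\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to determine when the liquidity risk of a sum of independent losses is controlled by that of its terms. We fix a nonatomic standard probability space $(\Omega,\F,P)$. By a \emph{risk measure} we always mean a convex functional $\rho:L^\infty\to\R$ with the following properties:
\begin{enumerate}
\item $\rho(0)=0$, and $\rho(X+c)=\rho(X)+c$ for $c\in\R$.
\item $\rho(X)\le\rho(Y)$ if $X\le Y$ a.s.
\item $\rho(X)$ depends only on the law of $X$.
\end{enumerate}
Random variables stand for losses, and \emph{centered} means bounded with mean zero.

Lacker \cite{lacker} calls the curve $(\rho(\lambda X))_{\lambda\ge0}$ the \emph{liquidity risk profile} of $X$, and he studies \emph{concentration inequalities} $\rho(\lambda X)\le\gamma(\lambda)$. He shows that such inequalities add up over independent losses if $\rho$ is \emph{acceptance consistent}, meaning that $\rho(X)\le\rho(\rho(X|\G))$ for all $X$ and all $\sigma$-fields $\G\subset\F$. This hypothesis is restrictive. Equality essentially singles out the entropic risk measure $\log\E[e^X]$ and its dilations \cite{KS}. For the shortfall risk measure with loss function $\ell$, the sufficient condition of \cite{lacker-div} is $\ell(x+y)\le\ell(x)\ell(y)$, and the only solutions with $\ell(0)=1$ which are differentiable at $0$ are exponentials. The conclusion drawn in \cite[Section 4]{lacker} is that little tensorization can be expected away from the entropic case.

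However, the main equivalences of \cite{lacker} between concentration inequalities, tail bounds and moment bounds hold only up to replacing $\gamma(\lambda)$ by $\gamma(C\lambda)$. It is natural to allow the same freedom here. We say that $\rho$ \emph{tensorizes} if there is $C\ge1$ such that
\begin{equation}\label{tens}
\rho\Big(\sum_{i=1}^nX_i\Big)\le\sum_{i=1}^n\rho(CX_i)
\end{equation}
for every $n$ and all independent centered $X_1,\dots,X_n$. Equivalently, bounds $\gamma_i(\lambda)$ on the profiles of the $X_i$ always yield the bound $\sum_i\gamma_i(C\lambda)$ on the profile of their sum. Convexity gives \eqref{tens} with $C=n$, so everything lies in the uniformity of the constant. Which risk measures tensorize, and does time consistency still explain it?

We answer both questions for all shortfall risk measures
\[
\rho(X)=\inf\{c\in\R:\E[u(X-c)]\le0\}.
\]
Here $u$ is a positive multiple of $\ell-1$, normalized as in Section \ref{se:prelim}; the normalization omits only the mean and the essential supremum, which are additive over independent losses and time consistent. Call two risk measures \emph{equivalent} if each is bounded on centered losses by the other one evaluated at a fixed multiple of the loss. Theorem \ref{th:main} shows that the following three statements are equivalent:
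\begin{enumerate}
\item $\rho$ tensorizes.
\item $\rho$ is equivalent to an acceptance consistent risk measure.
\item The ratio $(u(x)-x)/x^2$ is positive and, up to a constant factor, nonincreasing in $|x|\in(0,1]$, and there is $K$ such that
\[
\frac{u(kx)}{|u(-kx)|}\le\Big(\frac{u(Kx)}{x}\Big)^k,\qquad x\ge1,\quad k=1,2,\dots
\]
\end{enumerate}
Thus Lacker's link between time consistency and tensorization has a converse within this class. The converse fails for general risk measures (Remark \ref{re:semi}). A consequence of (2) is that \eqref{tens}, once known for i.i.d.\ two-valued losses, extends to martingales and to Lipschitz functions of independent variables.

The first part of (3) holds whenever $u''(0)>0$ or $u$ has a kink at $0$. If $u$ is bounded below, as it is in \cite{lacker}, the second part forces
\[
\exp(a\log^2x)\le u(x)\le\exp(bx)\quad\text{for large }x,
\]
for some $a,b>0$. Both extremes are admissible, and so is $\exp(x^\beta)$ for $0<\beta<1$. The lower threshold happens to be the loss function which is proposed in \cite{lacker}, for unrelated reasons, for lognormal assets. For $u$ bounded below and satisfying the first part of (3), Theorem \ref{th:rate} determines the best constant $C_n$ in \eqref{tens} for each $n$, up to factors depending only on $u$. For instance, $C_n$ has order $n^{1/p}$ if $u$ grows like $x^p$, and order $n^{1-1/q}$ if $u$ grows like $\exp(x^q)$ with $q>1$.

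Optimized certainty equivalents admit a similar characterization (Theorem \ref{th:oce}), provided that the generating function departs from its tangent at $0$ comparably on the two sides. Their penalty functions are the $f$-divergences. For superlinear $f$ which is quadratic near $1$, we deduce in Theorem \ref{th:div} that transport inequalities for the $f$-divergence tensorize with a dimension-free loss if and only if $f(t)/(t\log t)$ is increasing on $[2,\infty)$ up to a constant factor. In this sense the tensorization theorems of Marton \cite{marton} and Talagrand \cite{talagrand} concern the smallest member of a large family of divergences.

Some special cases and neighboring results were known. Transport inequalities for R\'enyi divergences were studied by Bobkov and Ding \cite{BD}. Jourdain \cite{jourdain} tensorized the inequality $W_2^2\le C\chi^2$ with a dimension-dependent constant, and its equivalence with the Poincar\'e inequality (see \cite{liu}) removes this dependence. Superadditivity of an $f$-divergence over the marginals of a product holds with constant one when $1/f''$ is concave, as a consequence of \cite{LO}. Exact product formulas for $f$-divergences are classified in \cite{CCY}, and Tangpi \cite{tangpi} bounds liquidity risk profiles of time consistent risk measures in a Brownian filtration.

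The closest analogue of Theorem \ref{th:main} that we know is due to Adamczak and Kutek \cite{AK}. They show that the Hoffmann-J{\o}rgensen inequality holds in the Orlicz space $L_\Psi$ exactly when $\Psi(sx)\le(s\Psi(x))^{Ks}$ for some $K$ and all large $s,x$. Their condition admits all powers and some superexponential functions, both of which are excluded for our loss functions bounded below. Testing an inequality on Poisson variables, as we do, is familiar from the study of the Kruglov property \cite{AS}. Our sufficiency proof builds a special function, in the spirit of Burkholder \cite{burkholder}, and uses Samuelson's observation \cite{samuelson} that a decision about a gamble which is the same at every level of wealth extends to repetitions of the gamble.

Section \ref{se:prelim} fixes notation and proves a comparison lemma. Section \ref{se:main} contains the characterization and examples, and Section \ref{se:rate} treats the growth of the constant. Section \ref{se:dual} turns to transport inequalities and divergences. Theorem \ref{th:rate} is proved in the appendix.

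\section{Preliminaries on risk measures}\label{se:prelim}

We write $a\lesssim b$ if $a\le Lb$ for a constant $L$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unless stated otherwise, such constants depend only on the function defining the risk measure. Every risk measure dominates the mean \cite[Corollary 4.65]{FS}, so convexity gives
\[
0\le L\rho(X)\le\rho(LX)\qquad\text{for centered $X$ and }L\ge1.
\]
As in \cite{lacker}, $\rho(X|\G)$ is the value of $\rho$ at a regular conditional law of $X$ given $\G$.

\begin{definition}
Risk measures $\rho$ and $\tilde\rho$ are \emph{equivalent}, with constant $C\ge1$, if $\rho(X)\le\tilde\rho(CX)$ and $\tilde\rho(X)\le\rho(CX)$ for every centered $X$.
\end{definition}

\begin{definition}
Let $\U$ be the set of convex nondecreasing $u:\R\to\R$ with $u(0)=0$ and $u(x)\ge x$ for all $x$. For $u\in\U$ set
\[
\psi_u(x)=u(x)-x,\qquad v_u(x)=-u(-x).
\]
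We drop the subscripts when $u$ is clear. We say that $u\in\U$ is
\begin{enumerate}
\item \emph{balanced} if $0<\psi(x)\lesssim\psi(-x)$ for $0<|x|\le1$;
\item a \emph{loss function} if $u'(0-)>0$;
\item a \emph{normalized loss function} if it is a loss function, $\psi\not\equiv0$, and either $u'(0-)=1=u'(0+)$ or $u'(0-)<1<u'(0+)$.
\end{enumerate}
The \emph{shortfall risk measure} of a loss function $u$ and the \emph{optimized certainty equivalent} of $\phi\in\U$ are
\[
\rho_u(X)=\inf\{c:\E[u(X-c)]\le0\},\qquad \sigma_\phi(X)=\inf_{m\in\R}\big(m+\E[\phi(X-m)]\big).
\]
\end{definition}

The normalization loses nothing of interest. Suppose $\ell$ is convex and nondecreasing with $\ell(0)=1<\ell(x)$ for $x>0$. If $\ell'(0-)=0$, its shortfall risk measure is the essential supremum. If $\ell$ is affine, it is the mean. In every other case a positive multiple of $\ell-1$ is a normalized loss function. Unlike \cite{lacker}, we do not require $\ell$ to be bounded below.

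We use the following facts without comment. For $u\in\U$, the ratio $u(x)/x$ is nondecreasing, and $Lu(x)\le u(Lx)$ and $L\psi(x)\le\psi(Lx)$ for $L\ge1$. Thus constant factors can be moved inside $u$ and $\psi$. For $x>0$ we have $v(x)\le x$ and $\psi(-x)\le x$, and $v(x)/x$ is nonincreasing. For a loss function, $v>0$ on $(0,\infty)$ and $\sigma_u\le\rho_u$. Finally, for centered $X$,
\[
\rho_u(X)\le c\iff\E[u(X-c)]\le0\iff\E[\psi_u(X-c)]\le c,\qquad\sigma_\phi(X)=\inf_m\E[\psi_\phi(X-m)].
\]

\begin{lemma}\label{le:dilute}
Let $u$ be a loss function, $Y\in L^\infty$ and $c,L>0$. If $\E[u(Y-c)]\le Lv(c)$, then $\rho_u(Y/(L+1))\le c$.
\end{lemma}
\begin{proof}
By convexity, $(L+1)\,u\big(\frac{Y}{L+1}-c\big)\le u(Y-c)+Lu(-c)$. Take expectations.
\end{proof}

All of our equivalences of risk measures come from the next lemma.

\begin{lemma}\label{le:compare}
Let $\phi\in\U$ be balanced and let $K\ge1$. There is $C$, depending only on $\phi$ and $K$, with the following property. If a loss function $u$ satisfies
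\begin{equation}\label{comp}
\psi_u(y)\le K\psi_\phi(y)\ \text{ for }|y|\le1,\qquad\frac{u(y)}{v_u(y)}\le\frac{\phi(Ky)}{y}\ \text{ for }y\ge1,
\end{equation}
then $\rho_u(X)\le\sigma_\phi(CX)$ for all centered $X$.
\end{lemma}
\begin{proof}
In this proof constants depend only on $\phi$ and $K$. The function $\theta(y)=\psi_\phi(-|y|)$ is even and convex. Since $\phi$ is balanced, $\theta\asymp\psi_\phi$ on $[-1,1]$, $\theta(y)\asymp|y|$ for $|y|\ge1$, and $\theta\lesssim\psi_\phi$ on $\R$.

Let $c>\sigma_\phi(X)$ and $\bar c=c\vee1$. Choose $m$ with $\E[\psi_\phi(X-m)]\le c$. Jensen's inequality gives $\theta(m)\le\E[\theta(X-m)]\lesssim c$. Hence $|m|\lesssim\bar c$ and, by convexity, $\E[\theta(X/2)]\lesssim c$. Fix a constant $A\ge2K$ with $2|m|\le A\bar c$, and set $Y=X/A$. On $\{Y>\bar c\}$ we have $X-m\ge X/2\ge KY\ge1$, and $\phi\lesssim\psi_\phi$ on $[1,\infty)$. Therefore \eqref{comp} yields
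\[
\E[u(Y);Y>\bar c]\le\frac{v_u(\bar c)}{\bar c}\,\E[\phi(KY);Y>\bar c]\lesssim\frac{c}{\bar c}\,v_u(\bar c).
\]
If $c\ge1$, this shows that $\E[u(Y-c)]\lesssim v_u(c)$. If $c<1$, note that $\psi_u\lesssim\theta$ on $(-\infty,1]$ and $v_u(1)\le1$, so that
\[
\E[u(Y-c)]\le\E[\psi_u(Y)]\lesssim\E[\theta(Y)]+\E[u(Y);Y>1]\lesssim c.
\]
Moreover $v_u(c)\ge cv_u(1)\ge c/\phi(K)$ by \eqref{comp}. In both cases Lemma \ref{le:dilute} gives $\rho_u(X/C)\le c$ for a constant $C$. Let $c\downarrow\sigma_\phi(X)$ and replace $X$ by $CX$.
\end{proof}

\begin{remark}
Boundedness in \eqref{tens} is only a convenience. The canonical extension of $\rho$ to $L^1$ is lower semicontinuous \cite{FilS} and does not increase under conditional expectations. Applying \eqref{tens} to conditional expectations of each $X_i$ given finite $\sigma$-fields increasing to $\sigma(X_i)$ extends it to independent mean-zero $X_i\in L^1$.
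\end{remark}

\section{Tensorization, time consistency, and a growth criterion}\label{se:main}

\begin{theorem}\label{th:main}
Let $u$ be a normalized loss function and $\rho=\rho_u$. The following are equivalent:
\begin{enumerate}
\item $\rho$ tensorizes.
\item There is $C\ge1$ such that \eqref{tens} holds for every $n$ and all i.i.d.\ centered two-valued $X_i$.
\item There is $C\ge1$ such that, for every $n$ and all bounded martingale differences $X_i$ in any filtration $(\F_i)$,
\[
\rho\Big(\sum_{i=1}^nX_i\Big)\le\Big\|\sum_{i=1}^n\rho(CX_i|\F_{i-1})\Big\|_\infty.
\]
\item $\rho$ is equivalent to an acceptance consistent risk measure.
\item There is $K\ge1$ such that
\begin{align}
0<\frac{\psi(y)}{y^2}&\le K\frac{\psi(x)}{x^2}&&\text{for }0<|x|\le|y|\le1,\tag{A}\label{A}\\
\frac{u(kx)}{v(kx)}&\le\Big(\frac{u(Kx)}{x}\Big)^k&&\text{for }x\ge1,\ k=1,2,\dots\tag{B}\label{B}
\end{align}
\end{enumerate}
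\end{theorem}

The substance lies in the implications $(2)\Rightarrow(5)\Rightarrow(4)$, which we take in turn.

\subsection{Necessity of the criterion}

For use in Section \ref{se:dual}, we also consider a weakening of (2): there is $C\ge1$ such that
\begin{equation}\label{twosided}
\rho\Big(\sum_{i=1}^nX_i\Big)\le n\max\{\rho(CX_1),\rho(-CX_1)\}
\end{equation}
for every $n$ and all i.i.d.\ centered two-valued $X_i$. Let $N_t$ denote a Poisson variable with mean $t$.

\begin{lemma}\label{le:poisson}
Let $u$ be a normalized loss function. If $\rho_u$ satisfies Theorem \ref{th:main}(2), there is $D\ge1$ such that
\begin{equation}\label{poisson}
\E[\psi(x(N_t-t)-c)]\le c\qquad\text{for }x\in\R,\ t>0,\ c\ge t\psi(Dx).
\end{equation}
If $\rho_u$ satisfies \eqref{twosided}, the same holds for $c\ge t\max\{\psi(Dx),\psi(-Dx)\}$.
\end{lemma}
\begin{proof}
The function $\psi_0(y)=\lim_{\epsilon\downarrow0}\psi(\epsilon y)/\epsilon$ is subadditive and $\psi_0\le\psi$. By the normalization, $\psi_0(-y)\le\kappa\psi_0(y)$ for all $y$ and some $\kappa$. Let $B_p$ be Bernoulli with mean $p$. For $y\in\R$ and $a>0$,
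\[
\lim_{p\downarrow0}\frac1p\,\E[u(y(B_p-p)-pa)]=\psi(y)-a+\psi_0(-y-a)\le(1+\kappa)\psi(y)-a\,u'(0-).
\]
With $L=(1+\kappa)/u'(0-)\ge1$, it follows that
\[
\limsup_{p\downarrow0}\frac1p\,\rho_u(y(B_p-p))\le L\psi(y)\le\psi(Ly).
\]
Set $D=LC$, and let $S_n$ be a sum of $n$ independent copies of $x(B_{t/n}-t/n)$. If $c>t\psi(Dx)$, then (2) gives $\rho_u(S_n)\le c$ for large $n$, that is, $\E[\psi(S_n-c)]\le c$. Since $S_n$ converges in law to $x(N_t-t)$ and $\psi\ge0$, Fatou's lemma gives \eqref{poisson}. A second use of Fatou's lemma covers $c=t\psi(Dx)$. The proof under \eqref{twosided} is the same.
\end{proof}

\begin{proposition}\label{pr:nec}
Let $u$ be a normalized loss function. If $\rho_u$ satisfies \eqref{twosided}, then \eqref{B} holds for some $K$. If it satisfies Theorem \ref{th:main}(2), then \eqref{A} holds as well.
\end{proposition}
\begin{proof}
Fix $x\ge1$ and $k\ge1$. Apply Lemma \ref{le:poisson} with jump size $3x$ and
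\[
t=\frac{kx}{u(3Dx)}\le\frac k3,\qquad c=kx.
\]
This is allowed because $\psi(\pm3Dx)\le u(3Dx)$. It gives $\E[u(Y)]\le0$ for $Y=3x(N_t-t)-kx\ge3xN_t-2kx$, and so
\[
P(N_t=k)\,u(kx)\le v(2kx)\le2v(kx).
\]
As $P(N_t=k)\ge(t/(ek))^k$, we obtain \eqref{B} with $K=6eD$.

Now assume (2). If $\psi(Dx)=0$ for some $x\ne0$, then \eqref{poisson} with $c=0$ shows that $\psi(x(j-t))=0$ for all integers $j\ge0$ and all $t>0$. This means $\psi\equiv0$, which is excluded. Hence $\psi>0$ away from $0$. Next, the number
\[
q=\inf_{t\ge1}\min\big\{P(N_t\ge t+\sqrt t),\,P(N_t\le t-\sqrt t)\big\}
\]
is positive, by the central limit theorem for large $t$ and directly for bounded $t$. Given $0<|x|\le|y|\le1$, apply \eqref{poisson} with jump size $x/D$, $t=(2Dy/x)^2$ and $c=t\psi(x)$. With probability at least $q$, the variable $x(N_t-t)/D$ has the sign of $y$ and modulus at least $2|y|$. If $c\le|y|$, this gives $q\psi(y)\le c$. If $c>|y|$, then $\psi(y)\le|y|\max\{\psi(1),\psi(-1)\}\lesssim c$. In both cases $\psi(y)\lesssim y^2\psi(x)/x^2$.
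\end{proof}

\subsection{An equivalent acceptance consistent risk measure}

Let $h:\R\to\R$ be nondecreasing with $h(0)=0$, and define
\begin{equation}\label{tilde}
U(z)=\int_0^ze^{h(s)}ds,\qquad u_z(y)=e^{-h(z)}\big(U(z+y)-U(z)\big),\qquad\tilde\rho=\sup_{z\in\R}\rho_{u_z}.
\end{equation}
Each $u_z$ is a loss function, so $\tilde\rho$ is a risk measure. It accepts those losses which an agent with disutility $U$ would accept from every initial position:
\begin{equation}\label{everywealth}
\tilde\rho(X)\le c\iff\E[U(z+X-c)]\le U(z)\ \text{ for all }z\in\R.
\end{equation}
The next lemma is a form of Samuelson's argument \cite{samuelson}.

\begin{lemma}\label{le:ac}
The risk measure $\tilde\rho$ is acceptance consistent.
\end{lemma}
\begin{proof}
Let $Y=\tilde\rho(X|\G)$, which is measurable because rational $z$ suffice in \eqref{everywealth}, and let $c=\tilde\rho(Y)$. Apply \eqref{everywealth} to the conditional law of $X$, at the initial position $z+Y-c$. This gives $\E[U(z+X-c)|\G]\le U(z+Y-c)$. The expectation of the right side is at most $U(z)$, so $\tilde\rho(X)\le c$.
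\end{proof}

We now use \eqref{A} and \eqref{B} to choose $h$ so that the supremum in \eqref{tilde} is comparable to its term $z=0$, and this term is comparable to $\rho_u$.

\begin{proposition}\label{pr:suff}
If a normalized loss function $u$ satisfies \eqref{A} and \eqref{B}, then $h$ can be chosen so that $\tilde\rho$ is equivalent to $\rho_u$.
\end{proposition}
\begin{proof}
By \eqref{A}, $u$ is balanced and $\psi(y)\gtrsim y^2$ on $[-1,1]$. Set $g(x)=\log(u(Kx)/x)\ge0$. Define $\omega_0(0)=\omega_1(0)=0$ and, for $y>0$,
\begin{equation}\label{omega}
\omega_0(y)=\inf_{0<s\le1}\frac{\psi(s)}s\Big(1+\frac{y\wedge1}s\Big),\qquad
\omega_1(y)=\inf_{x\ge1}g(x)\max\Big\{y\wedge1,\frac yx\Big\}.
\end{equation}
Each $\omega_j$ is nondecreasing and $\omega_j(y)/y$ is nonincreasing, so each is subadditive.

We first record two-sided bounds. For $0<y\le1$,
\begin{equation}\label{omega0}
\frac{\psi(y)}{Ky}\le\omega_0(y)\le\frac{2\psi(y)}y.
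\end{equation}
For the upper bound take $s=y$. For the lower bound use monotonicity of $\psi(s)/s$ when $s\ge y$, and \eqref{A} when $s\le y$. Next, $r(y)=u(y)/v(y)$ is nondecreasing on $(0,\infty)$. Given $x,y\ge1$, the integer $k=\lceil y/x\rceil$ is at most $\max\{1,2y/x\}$, and \eqref{B} gives $\log r(y)\le\log r(kx)\le kg(x)$. Hence
\begin{equation}\label{omega1}
\log r(y)\le\omega_1(2y),\qquad\omega_1(y)\le g(y),\qquad y\ge1,
\end{equation}
where the second bound comes from taking $x=y$ in \eqref{omega}.

Now let
\[
h(z)=\sgn(z)\,\omega_0(|z|)+\omega_1(z^+),\qquad\omega=2\omega_0+\omega_1.
\]
By subadditivity, $0\le h(z+y)-h(z)\le\omega(y)$ for all $z\in\R$ and $y\ge0$. For $|y|\le1$ we have $\omega_1(|y|)=|y|\,\omega_1(1)$, and so by \eqref{omega0}
\[
\psi_{u_z}(y)\le|y|\big(e^{\omega(|y|)}-1\big)\lesssim\psi(|y|)+y^2\lesssim\psi(y).
\]
For $y\ge1$, by \eqref{omega1},
\[
\frac{u_z(y)}{v_{u_z}(y)}=\frac{\int_z^{z+y}e^{h(s)}ds}{\int_{z-y}^ze^{h(s)}ds}\le e^{\omega(y)}\le e^{2\omega_0(1)}\,\frac{u(Ky)}y.
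\]
These estimates are uniform in $z$. Lemma \ref{le:compare}, applied to the loss functions $u_z$ and the balanced function $u$, gives $\tilde\rho(X)\le\sigma_u(CX)\le\rho_u(CX)$ for centered $X$.

For the reverse bound, note that $|e^{h(s)}-1|\gtrsim\omega_0(|s|)\ge\omega_0(|y|)\,|s|/|y|$ when $0<|s|\le|y|\le1$. Integration gives
\[
\psi_U(y)\gtrsim|y|\,\omega_0(|y|)\gtrsim\psi(y),\qquad|y|\le1.
\]
Since $U=u_0$, we have $\psi_U\asymp\psi$ on $[-1,1]$, and $U$ is balanced. For $y\ge1$, \eqref{omega1} gives $U(3y)\ge ye^{h(2y)}\ge yr(y)$. Lemma \ref{le:compare}, applied to the loss function $u$ and the balanced function $U$, yields $\rho_u(X)\le\sigma_U(C'X)\le\tilde\rho(C'X)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Clearly $(3)\Rightarrow(1)\Rightarrow(2)$. Proposition \ref{pr:nec} gives $(2)\Rightarrow(5)$, and Lemma \ref{le:ac} with Proposition \ref{pr:suff} gives $(5)\Rightarrow(4)$. Assume (4), with an acceptance consistent $\tilde\rho$ and constant $C$. Set
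\[
Z_k=\sum_{i\le k}\big(CX_i-\tilde\rho(CX_i|\F_{i-1})\big).
\]
Then $\tilde\rho(Z_k|\F_{k-1})=Z_{k-1}$, so $\tilde\rho(Z_n)\le\dots\le\tilde\rho(Z_0)=0$. Therefore
\[
\rho\Big(\sum_iX_i\Big)\le\tilde\rho\Big(C\sum_iX_i\Big)\le\Big\|\sum_i\tilde\rho(CX_i|\F_{i-1})\Big\|_\infty\le\Big\|\sum_i\rho(C^2X_i|\F_{i-1})\Big\|_\infty.\qedhere
\]
\end{proof}

\subsection{Optimized certainty equivalents}

\begin{theorem}\label{th:oce}
Let $\phi\in\U$ be balanced. Then $\sigma_\phi$ is equivalent to $\rho_u$, where $u(x)=(\phi(x)+x)/2$. Each of the statements (1)--(4) of Theorem \ref{th:main} holds for $\rho=\sigma_\phi$ if and only if, for some $K\ge1$, the function $\psi_\phi$ satisfies \eqref{A} and
\begin{equation}\label{Bp}
\frac{\phi(kx)}{kx}\le\Big(\frac{\phi(Kx)}x\Big)^k\qquad\text{for }x\ge1,\ k=1,2,\dots\tag{B$'$}
\end{equation}
\end{theorem}
\begin{proof}
We have $\psi_u=\psi_\phi/2$ and $u'(0-)\ge1/2$. By balance, the one-sided derivatives of $\psi_u$ at $0$ are both zero or both nonzero. Thus $u$ is a normalized loss function. For centered $X$ we have $\sigma_\phi(X)=2\sigma_u(X)\le\rho_u(2X)$. For $y>0$,
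\begin{equation}\label{uphi}
\phi(y)/2\le u(y)\le\phi(y),\qquad y/2\le v_u(y)\le y.
\end{equation}
So \eqref{comp} holds with $K=2$, and Lemma \ref{le:compare} completes the proof of equivalence. Statements (1)--(4) are unchanged on passing to an equivalent risk measure. By \eqref{uphi}, condition \eqref{B} for $u$ is equivalent to \eqref{Bp} up to the value of $K$.
\end{proof}

\subsection{Examples}\label{se:examples}

Condition \eqref{A} holds if $\psi(x)\asymp|x|^r$ near $0$ for some $r\in[1,2]$. It fails if $\psi(x)\asymp|x|^r$ with $r>2$, and it fails for $\ell(x)=(1+x)^+$. Condition \eqref{B} simplifies for the loss functions of \cite{lacker}.

\begin{corollary}
Let $u$ be a normalized loss function which is bounded below. Then $\rho_u$ tensorizes if and only if, for some $K$, \eqref{A} holds and
\begin{equation}\label{bdd}
x\,u(kx)^{1/k}\le u(Kx)\qquad\text{for }x\ge1,\ k=1,2,\dots
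\end{equation}
In that case $\exp(a\log^2x)\le u(x)\le\exp(bx)$ for some $a,b>0$ and all large $x$.
\end{corollary}
\begin{proof}
The first claim holds because $v\asymp1$ on $[1,\infty)$. We may assume $K\ge2$. Taking $k=1$ and iterating gives $u(K^j)\ge K^{j(j-1)/2}$. Taking $x=1$ gives $u(k)\le u(K)^k$.
\end{proof}

Suppose that $u$ is bounded below, satisfies \eqref{A}, and is comparable on $[1,\infty)$ to a function whose logarithm is eventually concave. Then
\begin{equation}\label{logconcave}
u(kx)^{1/k}\lesssim u(x\vee1)\qquad\text{for }x>0,\ k\ge1,
\end{equation}
and \eqref{bdd} reduces to $xu(x)\le u(Kx)$, which is the $\Delta_3$ condition of the theory of Orlicz spaces \cite{KR}. Thus $\rho_u$ tensorizes if $u(x)\asymp\exp(x^\beta)$ with $0<\beta\le1$, or if $u(x)\asymp\exp(a\log^\beta x)$ with $\beta\ge2$. It does not tensorize if $u(x)\asymp\exp(a\log^\beta x)$ with $1<\beta<2$, or if $u(x)\asymp x^p$. By contrast, \eqref{Bp} holds when $\phi(x)\asymp x^p$ on $[1,\infty)$, so polynomial growth is no obstacle for optimized certainty equivalents.

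\begin{remark}\label{re:semi}
The implication $(1)\Rightarrow(4)$ does not extend to all risk measures. The risk measure $\rho(X)=\E X+\|(X-\E X)^+\|_2$ is subadditive, so it tensorizes. Suppose it were equivalent, with constant $C$, to an acceptance consistent $\tilde\rho$. Let $\xi=B_p-p$ and $c=\tilde\rho(\xi)\le C\sqrt p$, with $p$ so small that $p+c\le1/2$. Set $X=1_A(\xi-c)$, where $A$ is independent of $\xi$ and has probability $\epsilon$. Conditioning on $1_A$ gives $\tilde\rho(X)\le0$. Hence
\[
\frac{\sqrt{\epsilon p}}{2C}\le\frac{\rho(X-\E X)}C\le\tilde\rho(X-\E X)\le\epsilon c,
\]
which is false for small $\epsilon$.
\end{remark}

\section{The growth of the constant}\label{se:rate}

Let $C_n\le n$ be the least $C\ge1$ such that \eqref{tens} holds for $\rho_u$ and all independent centered $X_1,\dots,X_n$. It is governed by a truncated form of \eqref{bdd}. Let $G_n$ be the least $G\ge1$ such that
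\begin{equation}\label{Gn}
\min\{x,n/k\}\,u(kx)^{1/k}\le u(Gx)\qquad\text{for }k=1,\dots,n,\quad x\ge1/k.
\end{equation}
This is well defined, since $G=n$ satisfies \eqref{Gn}.

\begin{theorem}\label{th:rate}
Let $u$ be a normalized loss function which is bounded below and satisfies \eqref{A}. Then $C_n\asymp G_n$, with constants depending only on $u$.
\end{theorem}

The proof is deferred to Appendix \ref{ap:rate}.

\begin{corollary}
Let $u$ be as in Theorem \ref{th:rate}. The comparisons for $u$ below refer to $x\ge1$.
\begin{enumerate}
\item If $u(x)\asymp x^p$ with $p\ge1$, then $C_n\asymp n^{1/p}$.
\item If $u(x)\asymp\exp(\log^\beta x)$ with $1<\beta<2$, then $\log C_n\sim\beta^{-1}(\log n)^{2-\beta}$.
\item If $u(x)\asymp\exp(x^q)$ with $q>1$, then $C_n\asymp n^{1-1/q}$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first two cases \eqref{logconcave} holds. Hence $G_n$ is comparable to the least $G\ge1$ with $(x\wedge n)u(x)\le u(Gx)$ for all $x\ge1$. This gives (1). In case (2) it gives
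\[
\log G_n=\sup_{t>0}\big[(t^\beta+t\wedge\log n)^{1/\beta}-t\big]+O(1).
\]
By concavity the bracket is at most $\beta^{-1}t^{1-\beta}(t\wedge\log n)\le\beta^{-1}(\log n)^{2-\beta}$, and $t=\log n$ attains this asymptotically.

In case (3), $\log u(x)\asymp x^q$ for $x\ge1$. Taking $k=n$ and $x\to\infty$ in \eqref{Gn} gives $G_n\gtrsim n^{1-1/q}$. Conversely, with $y=n^{1-1/q}x$, the left side of \eqref{Gn} is at most $y\exp(Ly^q)\le u(L'y)$ for constants $L$ and $L'$.
\end{proof}

\section{Dual inequalities and divergences}\label{se:dual}

Let $\mu$ be a probability measure on a Polish space and let $X$ have law $\mu$. For bounded measurable $g$ put $\rho_\mu(g)=\rho(g(X))$. The \emph{divergence} of $\rho$ is
\[
\alpha(\nu|\mu)=\sup_g\Big(\int g\,d\nu-\rho_\mu(g)\Big),\qquad\nu\ll\mu.
\]
We use two facts from \cite{lacker-div} and \cite{BT}. First,
\begin{equation}\label{dual}
\rho_\mu(g)=\sup_{\nu\ll\mu}\Big(\int g\,d\nu-\alpha(\nu|\mu)\Big).
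\end{equation}
Second, the divergence of $\sigma_\phi$ is $D_f(\nu|\mu)=\int f(d\nu/d\mu)\,d\mu$, where $f$ is the convex conjugate of $\phi$.

Write $\nu^t=(1-t)\mu+t\nu$. Rescaling centered losses is dual to this mixing operation: by cash additivity, for $C\ge1$,
\begin{equation}\label{mix}
\alpha(\nu^{1/C}|\mu)=\sup\Big\{\int g\,d\nu-\rho_\mu(Cg):\int g\,d\mu=0\Big\}.
\end{equation}

\subsection{Transport inequalities}

Following \cite{lacker}, a \emph{shape function} is a nondecreasing convex lower semicontinuous $\gamma:[0,\infty)\to[0,\infty]$ with $\gamma(0)<\infty$. We set $\gamma^*(t)=\sup_{\lambda\ge0}(\lambda t-\gamma(\lambda))$ and $\gamma^*(\infty)=\sup_t\gamma^*(t)$. The Wasserstein distance of order $p$ is denoted by $W_p$.

\begin{theorem}\label{th:transport}
Let $\rho$ have divergence $\alpha$, and suppose that $\rho$ is equivalent with constant $C$ to an acceptance consistent risk measure. Let $p\ge1$. For $i=1,\dots,n$, let $\gamma_i$ be a shape function and let $\mu_i$ be a probability measure with finite $p$th moment on a complete separable metric space $(E_i,d_i)$. Suppose that
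\[
\gamma_i^*\big(W_p^p(\nu,\mu_i)\big)\le\alpha(\nu|\mu_i)\qquad\text{for all }\nu\ll\mu_i.
\]
Then, for $\mu=\mu_1\otimes\dots\otimes\mu_n$ and the metric $(\sum_id_i^p)^{1/p}$,
\[
(\gamma_1+\dots+\gamma_n)^*\big((pC)^{-2p}\,W_p^p(\nu,\mu)\big)\le\alpha(\nu|\mu)\qquad\text{for all }\nu\ll\mu.
\]
\end{theorem}
\begin{proof}
Say that $\mu$ satisfies $T(\rho,\gamma,a)$ if $\gamma^*(aW_p^p(\nu,\mu))\le\alpha(\nu|\mu)$ for all $\nu\ll\mu$. Let $\tilde\rho$ be the acceptance consistent risk measure and $\tilde\alpha$ its divergence.

We first transfer inequalities between $\rho$ and $\tilde\rho$. By \eqref{mix}, $\alpha(\nu^{1/C}|\mu)\le\tilde\alpha(\nu|\mu)$. Convexity of $W_p^p$ gives $W_p(\nu^t,\nu)\le(1-t)^{1/p}W_p(\mu,\nu)$, so the triangle inequality yields
\[
W_p(\nu^t,\mu)\ge\frac tp\,W_p(\nu,\mu),\qquad0<t\le1.
\]
(If $\nu$ has infinite $p$th moment, both sides are infinite.) Hence $T(\rho,\gamma,a)$ implies $T(\tilde\rho,\gamma,(pC)^{-p}a)$, and the same holds with $\rho$ and $\tilde\rho$ exchanged.

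It remains to show that if $\mu_i$ satisfies $T(\tilde\rho,\gamma_i,a)$ for $i=1,2$, then $\mu=\mu_1\otimes\mu_2$ satisfies $T(\tilde\rho,\gamma_1+\gamma_2,a)$. For $p=1$ this is in \cite{lacker}. In general we combine that proof with the infimal convolution method of \cite{maurey,BG}. Let $Qg(x)=\inf_y(g(y)+a\,d(x,y)^p)$. Kantorovich duality \cite{villani} states that $aW_p^p(\nu,\mu)=\sup_g(\int Qg\,d\nu-\int g\,d\mu)$, where $g$ may range over bounded upper semicontinuous functions. By \eqref{dual}, $T(\tilde\rho,\gamma,a)$ is therefore equivalent to
\[
\tilde\rho_\mu(\lambda Qg)\le\gamma(\lambda)+\lambda\int g\,d\mu\qquad\text{for all such $g$ and all }\lambda\ge0.
\]
Take such a $g$ on $E_1\times E_2$, and write $Q_i$ for the operator on $E_i$. The functions
\[
g_1(x_1,y_2)=Q_1[g(\cdot,y_2)](x_1),\qquad\bar g(y_1)=\int g(y_1,y_2)\,\mu_2(dy_2)
\]
are bounded and upper semicontinuous, and $Qg(x_1,\cdot)=Q_2[g_1(x_1,\cdot)]$. If $(X_1,X_2)$ has law $\mu$, then
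\[
\tilde\rho\big(\lambda Qg(X_1,X_2)\,|\,X_1\big)\le\gamma_2(\lambda)+\lambda\int g_1(X_1,y_2)\,\mu_2(dy_2)\le\gamma_2(\lambda)+\lambda Q_1\bar g(X_1).
\]
Acceptance consistency and the inequality for $\mu_1$ give $\tilde\rho_\mu(\lambda Qg)\le\gamma_1(\lambda)+\gamma_2(\lambda)+\lambda\int g\,d\mu$. Induction completes the proof.
\end{proof}

For $p=1$, the conclusion bounds the profile of every centered $1$-Lipschitz function on the product by $\sum_i\gamma_i(C^2\lambda)$. If every $\gamma_i$ equals $0$ on $[0,1/b]$ and $\infty$ elsewhere, the theorem says that $W_p^p\le b\,\alpha$ on each factor implies $W_p^p\le(pC)^{2p}b\,\alpha$ on the product, for every $n$.

\subsection{A criterion for $f$-divergences}

\begin{theorem}\label{th:div}
Let $f:[0,\infty)\to[0,\infty)$ be convex and continuous, with $f(t)\asymp(t-1)^2$ near $1$ and $f(t)/t\to\infty$ as $t\to\infty$. The following are equivalent:
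\begin{enumerate}
\item There is $K\ge1$ such that
\[
\frac{f(s)}{s\log s}\le K\frac{f(t)}{t\log t}\qquad\text{for }2\le s\le t.
\]
\item There is $C\ge1$ such that, for every finite product $\mu=\mu_1\otimes\dots\otimes\mu_n$ on Polish spaces and every $\nu\ll\mu$ with marginals $\nu_i$,
\[
\sum_{i=1}^nD_f\big((1-\tfrac1C)\mu_i+\tfrac1C\nu_i\,\big|\,\mu_i\big)\le D_f(\nu|\mu).
\]
\item There is $C\ge1$ such that the implication between transport inequalities in Theorem \ref{th:transport} holds for $\alpha=D_f$ and $p=1$, for all $n$, $\gamma_i$, $E_i$ and $\mu_i$.
\item There is $C\ge1$ such that the same holds for every $p\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\phi(x)=\sup_{t\ge0}(xt-f(t))$ and $\rho=\sigma_\phi$. Then $\phi\in\U$ and $\psi_\phi(x)\asymp x^2$ on $[-1,1]$. By Theorem \ref{th:oce}, $\rho$ tensorizes if and only if \eqref{Bp} holds. We show that each of the four statements is equivalent to this.

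We begin with (1). Put $w(x)=\phi(x)/x\ge1$ for $x>0$ and $F(t)=f(t)/t$ for $t\ge1$. Both are nondecreasing, and
\begin{equation}\label{young}
t\ge2w(x)\ \Rightarrow\ F(t)\ge x/2,\qquad\qquad t\le w(x)\ \Rightarrow\ F(t)\le x.
\end{equation}
The first implication follows from $f(t)\ge xt-\phi(x)$. For the second, $yt-\phi(y)$ is nonpositive for $y\ge x$ and at most $y(t-1)\le xt$ for $y\le x$.

Assume (1), let $x\ge1$, and set $s=2w(4Kx)\ge2$. Then $F(s^k)\ge kF(s)/K\ge2kx$. By \eqref{young}, $w(kx)<s^k\le(\phi(4Kx)/x)^k$, which is \eqref{Bp}.

Conversely assume \eqref{Bp}. Let $s\ge2$ satisfy $x:=F(s)/(2K)\ge1$. By \eqref{young}, $w(Kx)<s$. Thus $2w(kx)\le(2Ks)^k\le s^{Nk}$ with $N=2+\log_2K$, and \eqref{young} gives $F(s^{Nk})\ge kF(s)/(4K)$ for all $k\ge1$. By monotonicity, $F(t)\gtrsim F(s)\log t/\log s$ for all $t\ge s$. The remaining values of $s\ge2$ lie in a bounded interval, on which $F(s)/\log s\asymp1$. This proves (1).

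Statement (2) is the dual of \eqref{tens}. Indeed, let $g(x)=\sum_ig_i(x_i)$, with $g_i$ bounded and $\int g_i\,d\mu_i=0$. If \eqref{tens} holds, then
\[
D_f(\nu|\mu)\ge\int g\,d\nu-\rho_\mu(g)\ge\sum_i\Big(\int g_i\,d\nu_i-\rho_{\mu_i}(Cg_i)\Big),
\]
and (2) follows from \eqref{mix}. If (2) holds, then \eqref{mix} gives $\int g\,d\nu-D_f(\nu|\mu)\le\sum_i\rho_{\mu_i}(Cg_i)$, and \eqref{tens} follows from \eqref{dual}.

Finally, \eqref{Bp} implies (4) by Theorems \ref{th:oce} and \ref{th:transport}, and (4) implies (3). Assume (3). Let $X_i$ be i.i.d., centered and two-valued, with law $\mu_1$ on a two-point subset of $\R$. Set $\gamma(\lambda)=\max\{\rho(\lambda X_1),\rho(-\lambda X_1)\}$. On this space $W_1(\nu,\mu_1)=|\int x\,\nu(dx)|$, so $\gamma^*(W_1(\nu,\mu_1))\le D_f(\nu|\mu_1)$. By (3),
\[
W_1(\nu,\mu_1^{\otimes n})-n\gamma(C^2)\le D_f(\nu|\mu_1^{\otimes n}).
\]
The sum of the coordinates is $1$-Lipschitz, so \eqref{dual} shows that $\rho$ satisfies \eqref{twosided}. The same is then true of the equivalent shortfall risk measure of Theorem \ref{th:oce}. Proposition \ref{pr:nec} and \eqref{uphi} give \eqref{Bp}.
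\end{proof}

For example, (1) holds if $f(t)\asymp t^q$ at infinity with $q>1$. If $f(t)\asymp t\log^\beta t$ at infinity with $\beta>0$, it holds exactly when $\beta\ge1$. In these examples $f(1+2y)\lesssim f(1+y)$ for $y\ge-1/2$, and (2) is then equivalent to the simpler inequality $\sum_iD_f(\nu_i|\mu_i)\lesssim D_f(\nu|\mu)$.

\appendix

\section{Proof of Theorem \ref{th:rate}}\label{ap:rate}

Let $M=\sup v<\infty$, and note that $v(x)\asymp x\wedge1$ for $x>0$.

\subsection*{The lower bound}
Write $C=C_n$, and fix $k\le n$ and $x\ge1/k$. Set
\[
a=1\wedge\frac{kx}n,\qquad p=\frac{v(a)}{2u(3Cx)}\le\frac k{6n}.
\]
Let $B_1,\dots,B_n$ be independent Bernoulli variables with mean $p$ and sum $N$, and let $X_i=3x(B_i-p)$. Then
\[
\E[u(CX_i-a)]\le p\,u(3Cx)-(1-p)v(a)\le0.
\]
Hence $\rho_u(\sum_iX_i)\le na\le kx$. Since $\sum_iX_i-kx\ge3xN-2kx$, it follows that $P(N\ge k)\,u(kx)\le M$.

Choose $k$ disjoint blocks of $\lfloor n/k\rfloor$ indices. Each block contains an $i$ with $B_i=1$ with probability at least $p\lfloor n/k\rfloor/2\ge np/(4k)$. Therefore
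\[
P(N\ge k)^{1/k}\ge\frac{np}{4k}\gtrsim\frac{\min\{x,n/k\}}{u(3Cx)}.
\]
The left side of \eqref{Gn} is thus at most a constant times $u(3Cx)$, which proves $G_n\lesssim C_n$.

\subsection*{The upper bound}
We use a truncated exponential moment, as in the method of Fuk and Nagaev \cite{FN}. Write $G=G_n$. Let $X_1,\dots,X_n$ be independent and centered with sum $S$, let $c_i>\rho_u(X_i)$, and set
\[
Y_i=X_i-c_i,\qquad c=\sum_ic_i,\qquad\bar c=c\vee1,\qquad\epsilon=c\wedge1,\qquad b=\bar c\wedge n.
\]
Thus $c=\epsilon\bar c$ and $c\wedge n=\epsilon b$. It suffices to show that $\rho_u(S/(LG))\le c$ for a constant $L$.

Let $\chi(y)=y^21_{\{|y|\le1\}}+u(y)1_{\{y>1\}}$. By \eqref{A}, $\chi\lesssim\psi$, and $|y|\lesssim\psi(y)$ for $y\le-1$. We have $\E[\psi(Y_i)]\le c_i$. Also $\E[\chi(Y_i)]\le1+M$, because $\E[u(Y_i)]\le0$. Hence
\begin{equation}\label{budget}
\sum_i\E[\chi(Y_i)]\lesssim\epsilon b,\qquad\sum_i\E[|Y_i|;Y_i<-1]\lesssim c.
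\end{equation}

\textbf{Step 1: an exponential minorant.} Fix $s\ge\bar c$ and set
\[
T=Gs,\qquad\lambda=\frac{\log u(s)}{2T},\qquad\zeta(y)=e^y-1-y.
\]
Note that $\lambda T\ge\frac12\log u(1)>0$. For $z\in[T/n,T]$, the integer $k=\lceil T/z\rceil$ satisfies $k\le n$ and $k\le2T/z$. By \eqref{Gn} with $x=s/k$,
\[
u(z)\ge u(T/k)\ge\frac bk\,u(s)^{1/k}\ge\frac{bz}{2T}\,e^{\lambda z}.
\]
Since $\zeta(y)\le ye^y$ for $y\ge0$, we obtain
\begin{equation}\label{minorant}
\zeta(\lambda z)\le\frac{2\lambda T}b\,u(z),\qquad T/n\le z\le T.
\end{equation}

\textbf{Step 2: a tail bound.} Define
\[
Z_i=Y_i1_{\{T/n<Y_i\le T\}}\ \text{ if }T\ge n,\qquad Z_i=Y_i1_{\{Y_i\le T\}}\ \text{ if }T<n.
\]
We claim that
\begin{equation}\label{zeta}
\sum_i\E[\zeta(\lambda Z_i)]\le L_1\epsilon\lambda T
\end{equation}
for a constant $L_1$. Values $Z_i>1$ are handled by \eqref{minorant} and \eqref{budget}. Other nonzero values occur only if $T<n$. In that case \eqref{minorant} applies at $z=1$, so $\zeta(\lambda y)\le y^2\zeta(\lambda)\lesssim y^2\lambda T/b$ for $|y|\le1$. For $y<-1$ we have $\zeta(\lambda y)\le\lambda|y|$. As $c\le\epsilon T$, the claim follows from \eqref{budget}.

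Let $V=\sum_i(Z_i-\E Z_i)$. Independence and the inequality $1+y\le e^y$ give $\E[e^{\lambda V}]\le\exp\sum_i\E[\zeta(\lambda Z_i)]$. Since $V$ is centered and $\epsilon\le1$, \eqref{zeta} implies
\[
\E[\zeta(\lambda V)]\le e^{L_1\epsilon\lambda T}-1\le\epsilon e^{L_1\lambda T}.
\]
Choose a constant $L_2\ge L_1+4$ with $L_2\log u(1)\ge4$. Since $\zeta(y)\ge e^y/2$ for $y\ge2$, Markov's inequality yields
\[
P(V>L_2T)\le2\epsilon e^{-4\lambda T}=2\epsilon\,u(s)^{-2}.
\]

If $T<n$, then $\E Z_i\le\E Y_i\le0$. If $T\ge n$, then $\sum_i\E Z_i\lesssim c\le T$ by \eqref{budget}. On the event $\{\max_iY_i\le T\}$ we thus have
\[
S\le c+T+\sum_iZ_i\le V+L_3T
\]
for a constant $L_3>0$. Set $R=S/((L_2+L_3)G)$, which does not depend on $s$. We have shown that
\[
P(R>s)\le\sum_iP(Y_i>Gs)+2\epsilon\,u(s)^{-2},\qquad s\ge\bar c.
\]

\textbf{Step 3: integration.} Integrate this bound against $u'(s)\,ds$ over $[\bar c,\infty)$. By \eqref{Gn} with $k=1$, we have $b\,u(x)\le u(Gx)$ for $x\ge\bar c$. Together with \eqref{budget}, this gives
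\begin{equation}\label{integrated}
\E\big[(u(R)-u(\bar c))^+\big]\le\frac1b\sum_i\E[u(Y_i);Y_i>G\bar c]+\frac{2\epsilon}{u(\bar c)}\lesssim\epsilon.
\end{equation}
Suppose $c\ge1$. Since $u$ is superadditive on $[0,\infty)$, we have $u(R-c)\le(u(R)-u(c))^+$. Hence $\E[u(R-c)]\lesssim1\lesssim v(c)$, and Lemma \ref{le:dilute} completes the proof in this case.

\textbf{Step 4: the case $c<1$.} Here we also need an inequality of von Bahr--Esseen type \cite{vBE}. The function $\omega_0$ of \eqref{omega} and the bound \eqref{omega0} use only \eqref{A}. Let $\Theta(y)=\int_0^{|y|}\omega_0(t)\,dt$. This function is even and convex, and it satisfies $\Theta(2y)\le4\Theta(y)$. Moreover $\Theta\asymp\psi$ on $(-\infty,1]$ and $\Theta\lesssim\psi$ on $\R$. Subadditivity of $\omega_0$ gives
\[
\Theta(z+y)\le\Theta(z)+\sgn(z)\,\omega_0(|z|)\,y+2\Theta(y),
\]
so $\E[\Theta(S)]\le2\sum_i\E[\Theta(X_i)]$ by induction. By convexity, doubling and Jensen's inequality,
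\[
\E[\Theta(X_i)]\le2\E[\Theta(Y_i)]+2\Theta(c_i)\le4\E[\Theta(Y_i)]\lesssim c_i.
\]
Thus $\E[\Theta(R)]\lesssim c$. Finally, $\psi(y)\lesssim\Theta(y)+(u(y)-u(1))^+$ for all $y$. By \eqref{integrated},
\[
\E[u(R-c)]\le\E[\psi(R)]\lesssim c\lesssim v(c),
\]
and Lemma \ref{le:dilute} again completes the proof. \qed

\end{document}
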